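# A Short Correctness Proof for the Knitted-Tree Reduction to Constrained Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faella and Parlato reduce the verification of tree-manipulating programs to the satisfiability of constrained Horn clauses (CHCs) by encoding executions as *knitted-trees*. We give a simpler proof that their reduction is exact. For every program, every choice of the encoding parameters, and every precondition given by a symbolic data-tree automaton, the clauses are unsatisfiable if and only if some knitted-tree meeting the precondition has one of the queried exit statuses. The clauses are theirs, with two small corrections without which the statement fails. The proof rests on one lemma, obtained by counting: a labeled tree is a prefix of a knitted-tree as soon as it looks like one at each node and edge. Soundness of their memory safety procedure follows once three details in the encoding of heap statements are repaired.

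## 1 Introduction

A program that works on a tree has an unbounded heap, whereas a relation symbol in a CHC system has a fixed number of arguments. Faella and Parlato [1] bridge this gap with **knitted-trees**. An execution is written onto the input tree as a chain of records called *frames*, each node keeps a bounded *log* of its frames, and the clauses speak only about logs. Their main result is that the clauses derive exactly the logs that really occur, and therefore determine how knitted-trees can end, both without and with a precondition [1, Theorems 6.1, 6.2 and 7.2].

The difficulty is that a clause may combine logs from different executions. In [1] this is handled by a compositionality lemma. Its proof is an induction on the interactions between two logs, in which stretches of two chains are cut off and reattached, with a separate case for each direction. Preconditions then require a second invariant and two more inductions.

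We replace this machinery with a **local characterization** of knitted-trees. Suppose that a labeled tree is locally correct and has $N$ linked frames. Only $N-1$ of them have a predecessor, so one of them has no successor. That frame can be deleted, and induction does the rest. Subtree replacement becomes immediate, because it creates only one new edge. Preconditions need no invariant, because a derivation of the query is itself a locally correct tree.

We prove all three theorems, for all programs, parameters and data theories considered in [1]. We read the auxiliary formulas of [1] with the meaning its text gives them, and make two necessary corrections to the printed clauses (Remark 6.3). The argument does not depend on how individual statements are encoded. That encoding matters for memory safety, where we repair it in three places (Appendix A). No lemma of [1] is assumed.

*Organization of the paper.* §2 fixes notation and §3 recalls knitted-trees. §4 proves the local characterization. §5 and §6 deduce the correctness of the reduction without and with preconditions, and §7 treats memory safety. §8 reviews related work and §9 concludes.

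## 2 Preliminaries

This section recalls the standard notions that we use. We write $[j]$ for $\{1,\dots,j\}$. Constraints are quantifier-free formulas of a fixed data theory.

**Data trees and automata.** A $k$-ary tree is a finite prefix-closed set $T\subseteq[k]^*$. Its root is $\varepsilon$, and $t.j$ is the $j$-th child of $t$. A *data tree* has a value $key(t)$ at each node.

A *symbolic data-tree automaton* (SDTA) has a set $Q$ of states and constraints $\psi$ and $\psi^F$. The last argument of $\psi$ ranges over $Q$. A *run* on $T$ is a map $\rho$ with value **nil** outside $T$ such that $\psi(\rho(t.1),\dots,\rho(t.k),key(t),\rho(t))$ holds for all $t\in T$. It is *accepting* if $\psi^F(\rho(\varepsilon))$ holds.

**Constrained Horn clauses.** A CHC has the form $H\leftarrow C\wedge B_1\wedge\dots\wedge B_r$, where $C$ is a constraint, the $B_i$ are atoms over uninterpreted relations, and $H$ is such an atom or $\bot$. It is a *query* if $H=\bot$. The other clauses of a system have a minimal model, consisting of the atoms with a finite derivation tree. The system is unsatisfiable if and only if the body of some query can be satisfied in that model [4].

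**Programs.** A program has pointer variables and data variables, and a heap node has a key and $k\ge1$ pointer fields. The statements are assignments, reads and writes of fields, conditionals, loops, **skip**, **exit**, **new** and **free**. A new node has **nil** fields and an arbitrary key. Freeing a node sets every pointer to it to **nil**. Dereferencing or freeing **nil** is an *error*.

An execution starts on a data tree, with arbitrary values in the data variables. The first pointer variable $\widehat p$ points to the root, if there is one, and all other pointer variables are **nil**.

## 3 Knitted-trees and their prefixes

This section recalls the encoding of [1], one frame at a time. Fix a program $P$ and parameters $m\ge0$ and $n\ge2$.

### 3.1 Backbones and logs

The *backbone* of an input tree $T$ consists of the nodes of $T\cup\{\varepsilon\}$ and the $k+m$ children of each. Every node carries a *log* $\sigma=\sigma^1\cdots\sigma^{|\sigma|}$ of between $1$ and $n+1$ *frames*. In formulas, logs are padded to a fixed length and the padding is ignored. We write $\sigma^{\le a}$ and $\sigma^{<a}$ for initial segments, $\sigma\cdot f$ for appending, and $(u,a)$ for slot $a$ of node $u$ or the frame in it.

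The final frame of a log is its *top frame*. Frames of index at least 2 are *lace frames*, and $(\varepsilon,2)$ is the *start frame*.

A frame has fields $active$, $key$ and $active\_child_j$ for $j\in[k+m]$, and two links, $next$ and $prev$. A link $(d,c)$, with $2\le c\le n+1$, points to slot $c$ of the same node if $d=-$, of the parent if $d={\uparrow}$, and of the $d$-th child if $d\in[k+m]$. The remaining fields, which include a program counter and an event, are described in Appendix A.

A lace frame has *exit status* **C** if its program counter is at **exit**, **E** if its event is an error, and **M** if its event is a failed allocation. Otherwise it has status **O** if its index is $n+1$. A frame with one of these four statuses is *terminal*.

### 3.2 Initial trees and steps

An *initial tree* for $T$ gives each backbone node $t$ one frame. This frame is active if and only if $t\in T$, in which case it holds $key(t)$. Its flag $active\_child_j$ tells whether $t.j\in T$, except that leaves of the backbone have the flag set for $j>k$, to forbid allocation below them. The root also has the start frame, which copies these fields, records an initial state of $P$, and has $prev=(-,2)$. Unmentioned fields are arbitrary.

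Further frames are governed by three constraints, $\Psi_{Internal}$, $\Psi_{Down}$ and $\Psi_{Up}$. For nodes $u,v$ with logs $\sigma,\tau$, put

$$
\Psi_{u,v}(\sigma,\tau,f)=
\begin{cases}
\Psi_{Internal}(\sigma,f)&\text{if } v=u,\\
\Psi_{Down}(\sigma,j,\tau,f)&\text{if } v=u.j,\\
\Psi_{Up}(\sigma,j,\tau,f)&\text{if } u=v.j.
\end{cases}
$$

Appendix A constructs these constraints from $P$. Until §7 we need only two of their properties:

- **(S1)** $\Psi_{u,v}(\sigma,\tau,f)$ implies that the top frame of $\sigma$ is a non-terminal lace frame, that its $next$ link points to $(v,|\tau|+1)$, and that $f.prev$ points to $(u,|\sigma|)$.
- **(S2)** $\Psi_{u,v}(\sigma,\tau,f)$ does not depend on $f.next$.

*Definition 3.1.* A **prefix** is a tree obtained from an initial tree by finitely many *steps*. Its *last frame* is the one appended most recently, or the start frame if none was appended. If the last frame is at $u$, a step appends to a node $v$ a frame $f$ such that $\Psi_{u,v}(\sigma,\tau,f)$ holds for the current logs $\sigma$ of $u$ and $\tau$ of $v$. The lace frames, in order of creation, form the **lace**. □

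In [1] a $next$ link is filled in when the following frame is created. By (S2), guessing it in advance gives the same trees.

By (S1), only the last frame can be terminal. A prefix with a terminal frame is a finished *knitted-tree*, and its exit status is that of this frame. Property (S1) also gives the following fact.

> **(L)** In a prefix, a lace frame whose $next$ link points to an empty slot is the last frame.

## 4 A local characterization of knitted-trees

This section shows that being a prefix can be checked one node and one edge at a time.

### 4.1 Local conditions

Let $W$ be any tree labeled with logs. A lace frame $x=(u,a)$ **produces** a lace frame $y=(v,b)$ if

$$\Psi_{u,v}\big(W(u)^{\le a},\,W(v)^{<b},\,W(v)^b\big)$$

holds, where either $u$ and $v$ are adjacent, or $u=v$ and $b=a+1$. By (S1), $x.next$ then points to $y$ and $y.prev$ points to $x$. Hence a frame has at most one producer, and a frame whose $prev$ link points to itself has none.

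A *root log* is a log whose second frame has $prev=(-,2)$. A *leaf log* is any other log whose first frame is inactive.

The constraint $consistent\_child(\tau,j,\sigma)$ concerns the edge between a node with log $\sigma$ and its $j$-th child with log $\tau$. It states:

- **(C0)** $\sigma$ is not a leaf log, $\tau$ is not a root log, and $\sigma^1.active\_child_j=\tau^1.active$. If $\tau^1$ is active, then $\sigma^1$ is active and $j\le k$.
- **(C1)** Each lace frame whose $prev$ link crosses the edge has a producer.
- **(C2)** Each lace frame of index at most $n$ whose $next$ link crosses the edge to an occupied slot produces the frame in that slot.

We add a condition on single logs. A log $\sigma$ is **well formed** if:

- **(W1)** Its beginning ($\sigma^{\le2}$ for a root log, $\sigma^{\le1}$ otherwise) is a log of an initial tree.
- **(W2)** If $\sigma$ is not a root log and $|\sigma|\ge2$, then $\sigma^2.prev$ has direction $\uparrow$.
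- **(W3)** For $2\le a<|\sigma|$, either $\Psi_{Internal}(\sigma^{\le a},\sigma^{a+1})$ holds, or $\sigma^a.next=(d,c)$ and $\sigma^{a+1}.prev=(d,c')$ with $c\le c'$. Here $d$ leads to a neighbor: $d\ne-$ always, $d\ne{\uparrow}$ for a root log, and $d={\uparrow}$ for a leaf log.

*Definition 4.1.* A **patchwork** is a tree labeled with well-formed logs such that:

- the root has a root log;
- nodes with a leaf log have no children, and all other nodes have $k+m$ children;
- every edge satisfies $consistent\_child$, except that (C2) is waived for top frames. □

The waiver is there because the $next$ link of the last frame of a prefix is arbitrary.

### 4.2 Unraveling a patchwork

**Lemma 4.2.** *A labeled tree is a prefix if and only if it is a patchwork. Moreover, if the $next$ link of the last frame of a prefix has direction $-$ or points to an empty slot, then every edge satisfies $consistent\_child$ in full.*

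*Proof.* For the "only if" direction, note that each lace frame except the last produces its successor in the lace. This gives (C1), and it gives (C2) for all frames but the last, which is a top frame. It also gives the final assertion.

The lace is a walk in a tree, starting at the root. So it first enters every other node from the parent, which is (W2). It re-enters a node through the edge by which it left, from a frame no older than the one it went to, which is (W3). The remaining conditions hold by the definition of initial trees.

For the "if" direction, let $W$ be a patchwork. Its first frames and its start frame form an initial tree $W_0$. Indeed, by (C0) the nodes with an active first frame form a $k$-ary tree $T$, and the condition on children makes $W$ a labeling of the backbone of $T$. Then (C0) gives the right $active\_child$ flags at internal nodes, and (W1) gives the rest.

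We use induction on the number $N$ of lace frames. By (W2), (W3) and (C1), every lace frame other than the start frame has a producer. The producer is unique, and the start frame has none. So there are at most $N-1$ producers, and **some lace frame $z=(v,b)$ produces nothing**.

This $z$ is a top frame. Otherwise (W3) applies to it, and since $z$ does not produce $(v,b+1)$, the second alternative holds. Thus there is a neighbor $w$ such that $z.next$ points to $(w,c)$ and the producer of $(v,b+1)$ is $(w,c')$, with $c\le c'$. Then slot $(w,c)$ is occupied, and by (C2) $z$ produces it, a contradiction.

Suppose that $z$ is the start frame, so that it is the only lace frame of the root. If another node has a lace frame, choose such a node $w$ of least depth. By (W2), the producer of $(w,2)$ is a lace frame of the parent of $w$, so it must be $z$. This is impossible, and hence $W=W_0$.

Otherwise, delete $z$. The resulting tree $W'$ is a patchwork: the shortened log is well formed and of the same kind, (C1) survives because $z$ produced nothing, and (C2) only loses instances. By induction, $W'$ is a prefix. The producer of $z$ lies in $W'$ and points to an empty slot, so by (L) it is the last frame of $W'$. Appending $z$ is therefore a step, and $W$ is a prefix. □

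## 5 Correctness of the CHC Reduction

This section proves Theorems 6.1 and 6.2 of [1].

### 5.1 The clauses and their minimal model

Fix $Ex\subseteq\{\mathbf C,\mathbf E,\mathbf O,\mathbf M\}$, and let $label\_exit(\sigma,Ex)$ say that the top frame of $\sigma$ has a status in $Ex$. The system $\mathcal C_{kt}$ consists of clauses (I)–(V) below, for $j\in[k+m]$. The system $\mathcal C_{ex}$ adds the query (VI).

$$
\begin{array}{lrl}
\text{(I)}&\mathbf{Lab}(\sigma)\leftarrow&\sigma\text{ is the log of a non-root node of an initial tree}\\
\text{(II)}&\mathbf{Lab}(\sigma)\leftarrow&\sigma\text{ is the log of the root of an initial tree}\\
\text{(III)}&\mathbf{Lab}(\sigma\cdot f)\leftarrow&\mathbf{Lab}(\sigma)\wedge\Psi_{Internal}(\sigma,f)\\
\text{(IV)}&\mathbf{Lab}(\sigma\cdot f)\leftarrow&\mathbf{Lab}(\sigma)\wedge\mathbf{Lab}(\tau)\wedge consistent\_child(\tau,j,\sigma)\wedge\Psi_{Up}(\tau,j,\sigma,f)\\
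\text{(V)}&\mathbf{Lab}(\tau\cdot f)\leftarrow&\mathbf{Lab}(\sigma)\wedge\mathbf{Lab}(\tau)\wedge consistent\_child(\tau,j,\sigma)\wedge\Psi_{Down}(\sigma,j,\tau,f)\\
\text{(VI)}&\bot\leftarrow&\mathbf{Lab}(\sigma)\wedge label\_exit(\sigma,Ex)
\end{array}
$$

**Theorem 5.1.** *The minimal model of $\mathcal C_{kt}$ interprets $\mathbf{Lab}$ as the set of logs that occur in prefixes.*

*Proof.* Every log of a prefix is derivable, by induction on the number of steps. Clauses (I) and (II) cover initial trees. Just before a step, the last frame points to an empty slot, so all edges satisfy $consistent\_child$ by Lemma 4.2. Hence (III), (IV) or (V) derives the one log that the step changes.

Conversely, we show that the logs of prefixes are closed under the clauses. This is clear for (I) and (II).

For the other clauses, we first place the logs of the body in a single prefix. For (III) there is nothing to do. For (IV) and (V), let $\sigma$ label a node $u$ of a prefix $\mathcal K_1$, and let $\tau$ label a node $w$ of a prefix $\mathcal K_2$. By (C0), $u$ has children. Replace the subtree of $\mathcal K_1$ at $u.j$ with the subtree of $\mathcal K_2$ at $w$. Both trees are patchworks, and the only new edge satisfies $consistent\_child$. The result is therefore a patchwork, and hence a prefix by Lemma 4.2.

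In all three clauses, the constraint $\Psi$ now says by (S1) that the top frame of its first argument is a lace frame pointing to an empty slot. By (L) it is the last frame. So appending $f$ is a step, and the log in the head occurs in a prefix. □

### 5.2 Detecting an exit status

**Problem 1 (Exit status).** Given $P,k,m,n$ and $Ex$, does some knitted-tree have an exit status in $Ex$?

**Theorem 5.2.** *The answer to Problem 1 is positive exactly when $\mathcal C_{ex}$ is unsatisfiable.*

*Proof.* By Theorem 5.1, the body of (VI) can be satisfied in the minimal model exactly when some prefix has a terminal frame with status in $Ex$. □

## 6 Correctness in the presence of a precondition

This section proves Theorem 7.2 of [1]. Fix an SDTA $\mathcal A_{pre}$ with constraints $\psi$ and $\psi^F$.

**Problem 2 (Exit status with precondition).** Does some knitted-tree whose input is accepted by $\mathcal A_{pre}$ have an exit status in $Ex$?

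The system $\mathcal C_{pre}$ consists of (I)–(V) and the following clauses, where $e$ and the $e_j$ are Boolean.

$$
\begin{array}{lrl}
\text{(i)}&\mathbf{Pre}(\sigma,q,e)\leftarrow&\mathbf{Lab}(\sigma)\wedge\sigma\text{ is a leaf log}\wedge q=\mathbf{nil}\wedge\big(e\leftrightarrow label\_exit(\sigma,Ex)\big)\\[3pt]
\text{(ii)}&\mathbf{Pre}(\sigma,q,e)\leftarrow&\mathbf{Lab}(\sigma)\wedge\bigwedge_{j\in[k+m]}\big(\mathbf{Pre}(\tau_j,q_j,e_j)\wedge consistent\_child(\tau_j,j,\sigma)\big)\\
&&{}\wedge\big(\text{if }\sigma^1.active\text{ then }\psi(q_1,\dots,q_k,\sigma^1.key,q)\text{ else }q=\mathbf{nil}\big)\\
&&{}\wedge\big(e\leftrightarrow(e_1\vee\dots\vee e_{k+m}\vee label\_exit(\sigma,Ex))\big)\\[3pt]
\text{(iii)}&\bot\leftarrow&\mathbf{Pre}(\sigma,q,e)\wedge\sigma\text{ is a root log}\wedge e\wedge\psi^F(q)
\end{array}
$$

**Theorem 6.1.** *The answer to Problem 2 is positive exactly when $\mathcal C_{pre}$ is unsatisfiable.*

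*Proof.* Let $\mathcal K$ be a knitted-tree with status in $Ex$, and let $\rho$ be an accepting run on its input. The $next$ link of the last frame is arbitrary, so we may give it direction $-$. Then all edges satisfy $consistent\_child$ by Lemma 4.2, and all logs are in $\mathbf{Lab}$ by Theorem 5.1. From the leaves upward, (i) and (ii) derive $\mathbf{Pre}(\mathcal K(t),\rho(t),e_t)$ for every node $t$, where $e_t$ tells whether the terminal frame lies in the subtree at $t$. The atom at the root satisfies the body of (iii).

Conversely, take a derivation of an atom that satisfies the body of (iii). Its $\mathbf{Pre}$ atoms form a tree, which we label with their first arguments. These logs are in $\mathbf{Lab}$, so they are well formed by Theorem 5.1 and Lemma 4.2. The root has a root log. A node derived by (i) has a leaf log and no children. A node derived by (ii) has $k+m$ children and consistent edges, so by (C0) its log is not a leaf log.

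The tree is thus a patchwork, and hence a prefix. The second arguments of the atoms form an accepting run on its input. The third argument at the root says that some frame has a status in $Ex$. □

The proof used only that $\mathbf{Lab}$ contains all logs of prefixes and consists of well-formed logs. Well-formedness is a quantifier-free condition, so the system can be made smaller.

**Corollary 6.2.** *Theorem 6.1 remains true if clauses (I)–(V) are dropped and $\mathbf{Lab}(\sigma)$ is replaced by the constraint "$\sigma$ is well formed".*

*Remark 6.3 (The two corrections).* First, Fig. 5 of [1] extends logs only up to length $n$. We allow length $n+1$, since otherwise status **O** is never derived.

Second, the formula for $consistent\_child$ in [1, Appendix C.4] does not require that $\tau$ is not a root log. To see that this is needed, take $k=1$, $m=0$, $n=4$, $Ex=\{\mathbf E\}$, and the program

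$$q:=\widehat p{\to}next;\quad d:=q{\to}\mathbf{data};\quad\mathbf{exit}$$

with the precondition "at least two nodes". No error is possible. However, the failing knitted-tree for a one-node list can be attached below the initial root log for a two-node list, with no link crossing the new edge. Without the requirement, (i)–(iii) would derive $\bot$.

## 7 Soundness for memory safety

This section returns from knitted-trees to executions, using the specific rules of Appendix A. A program is *memory safe* for $\mathcal A_{pre}$ if no execution on an accepted input is infinite or ends in an error. An automaton accepting every tree gives the problem without a precondition.

**Lemma 7.1.** *Under the rules of Appendix A, the following hold for all $m$, $n$ and inputs $T$.*

1. *If a knitted-tree for $T$ has status **E**, then some execution on $T$ ends in an error.*
2. *If some execution on $T$ is infinite or ends in an error, then some knitted-tree for $T$ has status **E**, **O** or **M**.*

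The proof checks the rules against the semantics and is given in Appendix A.4.

The procedure of [1, §8] solves the CHC systems for $Ex=\{\mathbf E\}$, $\{\mathbf M\}$ and $\{\mathbf O\}$. It answers "unsafe" if the first is unsatisfiable, and "safe" if all three are satisfiable. Otherwise it increases $m$ or $n$ and starts again.

**Theorem 7.2.** *With the rules of Appendix A, every answer of this procedure is correct.*

*Proof.* By Theorem 6.1, the answer "unsafe" means that a knitted-tree for an accepted input has status **E**, so Lemma 7.1(1) applies. The answer "safe" means that no such knitted-tree has status **E**, **O** or **M**, so Lemma 7.1(2) applies. □

## 8 Related Work

The closest work is that of Faella and Parlato [1]. The encoding, the clauses, the statements of the theorems, and the use of subtree replacement in Theorem 5.1 are theirs. A later version of their paper [2] builds on the same replacement property. Our contribution is Lemma 4.2 with its counting proof, the resulting proofs of the theorems, and Corollary 6.2. Reading a CHC derivation as a run of a tree automaton underlies their earlier reduction of SDTA emptiness to CHCs [3].

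Logs are relatives of the crossing sequences of two-way automata and one-tape machines [5, 6]. Recognizing a computation by matching the visit sequences of adjacent positions is a classical idea, used for example by Engelfriet and Hoogeboom for finite-visit machines [7]. Lemma 4.2 is a statement of this kind for trees with data and for computations that may stop anywhere. Madhusudan and Parlato [8] develop the related view of executions as graphs of bounded tree-width.

Esen, Rümmer and Weber [9] give a different sound and complete heap encoding, based on time-indexed invariants over the integers. It applies to heaps of any shape and does not address the correctness of the clauses studied here.

## 9 Conclusions and Future Work

Prefixes of knitted-trees are exactly the locally correct trees, because any such tree can be unraveled one frame at a time. This fact alone gives the correctness of the reduction, with and without preconditions. We have not tested whether the three-clause system of Corollary 6.2 is easier for solvers than the original one.

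## A The Step Rules

This appendix defines the constraints $\Psi$, following [1, §4.3 and Appendix C], and proves Lemma 7.1.

### A.1 Frames and default values

The *node part* of a frame consists of $active$, $key$ and the flags $active\_child_j$. The *program state* consists of the program counter, the data variables, and a flag $isnil_p$ for each pointer variable $p$. A frame also has flags $upd_p$ and one *event*, which is one of

$$\langle p:=\mathbf{here}\rangle,\quad\langle pf:=p\rangle,\quad\langle pf:=\mathbf{nil}\rangle,\quad\mathrm{RWD}_c,\quad\mathrm{RWD}_{c,p},\quad\mathrm{NOP},\quad\mathrm{ERR},\quad\mathrm{OOM}.$$

Here $pf$ is a pointer field, ERR marks an error, and OOM marks a failed allocation. A frame with event $\langle p:=\mathbf{here}\rangle$ clears $isnil_p$.

The start frame is at the first statement and has arbitrary data variables. Its event is $\langle\widehat p:=\mathbf{here}\rangle$ if the root is active, and NOP otherwise. All $isnil$ flags not cleared by this event are set.

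Suppose that $f$ is appended to $\tau$ after the top frame $g$ of $\sigma$. Unless a rule says otherwise:

- The event is NOP, and the program state is copied from $g$.
- The node part is copied from the top frame of $\tau$, except that a step up from the $j$-th child sets $active\_child_j$ to $g.active$.
- After an internal step or on a first visit, all $upd$ flags are false. Otherwise the $next$ link of the top frame of $\tau$ points to some $\sigma^c$. Then $upd_p$ is set if and only if one of $\sigma^c,\dots,g$ has the event $\langle p:=\mathbf{here}\rangle$, or one of $\sigma^{c+1},\dots,g$ has $upd_p$ set.

Since the lace returns through the edge by which it left, induction along the lace gives:

> **(U)** For $b\ge3$, the flag $upd_p$ is set in $(v,b)$ if and only if $\langle p:=\mathbf{here}\rangle$ occurs strictly between $(v,b-1)$ and $(v,b)$ in the lace.

### A.2 Rewinding

Let $x=(u,c)$ be a lace frame. Write $loc_r(x)$ for the node of the latest event $\langle r:=\mathbf{here}\rangle$ at or before $x$. Let $i$ be the largest index with $2\le i\le c$ such that $(u,i)$ has this event or the flag $upd_r$, and let $i=2$ if there is none. We say that $r$ is *found* at $x$ if $(u,i)$ has the event.

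By (U), the event does not occur after $(u,i)$ up to $x$. So when $loc_r(x)$ is defined, $r$ is found at $x$ if and only if $loc_r(x)=u$. If $r$ is not found, then the lace predecessor $y=(w,c')$ of $(u,i)$ lies in a neighbor of $u$, and $loc_r(y)=loc_r(x)$.

A *search* for $r$ from $x$ stops if $r$ is found at $x$. Otherwise it appends a frame with event $\mathrm{RWD}_{c'}$ to $w$ and continues from $y$. As $y$ precedes $x$, the search stops at $loc_r(x)$, unless a log overflows first.

A search for two pointers uses the larger of their two indices $i$ and stops when either is found. By the same argument, each move preserves both locations.

### A.3 Statements

Tests on fields are first reduced to tests on variables, using a temporary pointer. Searches begin at the last frame unless stated otherwise. The program counter advances in the frame that completes the statement.

1. **Errors.** Dereferencing or freeing a pointer whose $isnil$ flag is set appends an internal frame with ERR. This rule takes precedence.

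2. **Local statements.** For **skip**, $d:=exp$, $p:=\mathbf{nil}$ and data tests, one internal frame updates the program state. The same applies to $p:=q$ and to pointer tests when the $isnil$ flags determine the outcome.

3. **new $p$.** Take the least $j>k$ with $active\_child_j$ false. Append to child $j$ an active frame with an arbitrary key and event $\langle p:=\mathbf{here}\rangle$. If there is no such $j$, append an internal frame with OOM.

4. **Statements with one search.** Search, and then append one internal frame, as follows.

   | Statement | Search for | The internal frame |
   |---|---|---|
   | $p:=q$ | $q$ | has event $\langle p:=\mathbf{here}\rangle$ |
   | test $p=q$ | $p$ and $q$ | uses the outcome "both are found" |
   | $p{\to}pf:=q$ or $\mathbf{nil}$ | $p$ | has event $\langle pf:=\mathbf{nil}\rangle$ if the value is **nil**, else $\langle pf:=q\rangle$ |
   | $p{\to}\mathbf{data}:=exp$ | $p$ | updates $key$ |
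   | $d:=p{\to}\mathbf{data}$ | $p$ | copies $key$ to $d$ |
   | **free** $p$ | $p$ | clears $active$, and sets $isnil_r$ for each $r$ found at the preceding frame |

5. **$p:=q{\to}pf$, where $pf$ is the $j$-th field.** Search for $q$, reaching a node $u$. The *current write* to $pf$ is the latest event for $pf$ in the log of $u$, provided that no inactive frame follows it in that log.
   - If there is none and $active\_child_j$ holds, append to $u.j$ a frame with $\langle p:=\mathbf{here}\rangle$.
   - If it is $\langle pf:=r\rangle$ in frame $y$, search for $r$ from $y$, using the events $\mathrm{RWD}_{c,r}$. Let $(w,i)$ hold the event by which $r$ is found. Append an internal frame that sets $isnil_p$ if a later frame of $w$ is inactive, and has event $\langle p:=\mathbf{here}\rangle$ otherwise.
   - In the remaining cases, append an internal frame that sets $isnil_p$.

The program counter and event of the top frame determine the stage reached within a rule. Every test and every copied value refers only to $\sigma$ and $\tau$, which have bounded length. The rules are therefore finite case distinctions, and so define quantifier-free constraints. We conjoin (S1) to them. They never mention $f.next$, which gives (S2).

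*Differences from [1].* We have made three repairs, all needed for Lemma 7.1.

- In [1], rule 5 returns **nil** if $r$ is **nil** at the time of the read. This mishandles $q:=\widehat p;\ \widehat p{\to}next:=q;\ q:=\mathbf{nil};\ p:=\widehat p{\to}next$. We omit that test.
- Rule 5 checks whether the target of the field has been freed.
- A reused node forgets its old key and fields.

Undoing these repairs still gives rules that read only $\sigma$ and $\tau$. So does merging the final rewinding frame with the internal frame after it, as in [1, §4.3.2]. The results of §§4–6 thus cover those variants as well.

### A.4 Proof of Lemma 7.1

Consider a prefix whose last frame $x$ is the start frame or completes a statement. It *represents* the following configuration.

- The program counter and the data variables are those of $x$.
- A node is allocated if its top frame is active, and its key is the key of that frame.
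- A variable $r$ is **nil** if $x.isnil_r$ holds, and is $loc_r(x)$ otherwise.
- The $j$-th field of an allocated node $u$ is given by its current write. With no such write, it is $u.j$ if that node exists and is allocated. With a write $\langle pf:=r\rangle$ in frame $y$, it is $loc_r(y)$ if that node has not been freed since $y$. In all other cases it is **nil**.

Initial trees represent exactly the initial configurations. We check, by induction on the number of statements, that each completed rule performs the corresponding transition of $P$.

A flag $isnil_r$ is cleared only together with an event $\langle r:=\mathbf{here}\rangle$. So by Appendix A.2, a search reaches the node that its pointer denotes, and a non-**nil** variable is found at a frame exactly when it denotes that frame's node. Rules 2 and 4 therefore have the intended effect. For **free**, the rule sets the variables denoting the node to **nil**, and the fields denoting it become **nil** by the definition above. They stay so until overwritten, since nodes $u.j$ with $j\le k$ are never allocated by rule 3.

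While the lace is at an internal node, its $active\_child$ flags are accurate. This is because a child's activity changes only in the child's own frames, and the lace returns through that child. At a leaf, the flags show no child for $j\le k$ and no room for $j>k$. Hence rule 3 picks an unallocated leaf. Nothing points to that leaf and it has no current writes, so it is a fresh node with **nil** fields and an arbitrary key.

In rule 5, the variable $r$ denotes $w$ throughout the interval from $(w,i)$ to $y$, so $w$ is not freed in that interval. A later inactive frame of $w$ thus means exactly that $w$ has been freed since $y$. Together with the accuracy of $active\_child_j$, this shows that rule 5 returns the represented value of the field.

Every prefix therefore follows an execution. Conversely, by choosing the same initial data and the same keys for new nodes, the rules can follow any execution until a terminal frame appears. Rule 1 applies exactly when the represented configuration is an error, which proves (1).

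For (2), follow an infinite or erroneous execution. Each statement uses at least one of the finitely many slots, and an error triggers rule 1, so a terminal frame appears. Its status is not **C**, because the execution never reaches **exit**. □

## References

[1] M. Faella and G. Parlato. Automated verification of tree-manipulating programs using constrained Horn clauses. arXiv preprint, October 2024.

[2] M. Faella and G. Parlato. Verifying tree-manipulating programs via CHCs. arXiv:2505.14092, 2025.

[3] M. Faella and G. Parlato. Reasoning about data trees using CHCs. In *CAV*, 2022.

[4] J. Jaffar and M. J. Maher. Constraint logic programming: a survey. *Journal of Logic Programming* 19/20, 1994.

[5] M. O. Rabin and D. Scott. Finite automata and their decision problems. *IBM Journal of Research and Development* 3(2), 1959.

[6] F. C. Hennie. One-tape, off-line Turing machine computations. *Information and Control* 8(6), 1965.

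[7] J. Engelfriet and H. J. Hoogeboom. MSO definable string transductions and two-way finite-state transducers. *ACM Transactions on Computational Logic* 2(2), 2001.

[8] P. Madhusudan and G. Parlato. The tree width of auxiliary storage. In *POPL*, 2011.

[9] Z. Esen, P. Rümmer and T. Weber. Sound and complete invariant-based heap encodings. arXiv:2504.15844, 2025.
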